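# The Price of Ignoring the Noise Widths in Discrete-Time $\mathcal H_\infty$ Interval Estimation: None for Linear Systems, Worst-Case $\sqrt n$ up to Logarithms for Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval observers are usually designed around a gain that does not depend on the widths of the noise bounds. We determine what this costs in terms of the $\mathcal H_\infty$ gain from noise widths to interval widths. We consider discrete-time systems with additive noise in every state and output, subject to known time-varying bounds. Call an estimator *width-blind* if the midpoint of its interval is computed without the noise widths. For linear systems, width-blind estimators approach the optimal gain $\gamma_*$ over all estimators, and constant observer gains approach the optimum over all recursions on boxes. For a $\Lambda$-Lipschitz system with $n$ states, let $\ell=\log(2\gamma_*\Lambda)$. We prove, non-constructively, that some width-blind estimator has gain $O(\gamma_*\sqrt n\,\ell^{3/2})$. For every $n\ge3$, we construct smooth systems on which every width-blind estimator has gain $\Omega(\gamma_*\sqrt{n\ell})$. The loss is unbounded already for $n=3$.

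## I. Introduction

Fault detection and constrained control need guaranteed bounds on states that are measured only through noise. Interval observers compute such bounds from bounds on the noise. Unlike an ordinary filter, an interval observer is therefore told how reliable each sample is, and could weigh its measurements accordingly. Most designs do not use this freedom.

Khajenejad and Yong [1] posed the problem of minimizing the $\mathcal H_\infty$ gain from noise widths to interval widths. They compute a constant observer gain offline, by minimizing the norm of a linear comparison system. The later design in [2] adds further constant gains and again optimizes a comparison system. Optimal constant gains under positivity constraints appear in [3]. Tighter intervals have been obtained by combining several gains [4], by using measurements as constraints [5], and by bounding convolutions directly [6]. These works do not compare the $\mathcal H_\infty$ gain of their designs with the optimum over all estimators.

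For linear systems and one *fixed* set of noise bounds, worst-case optimal estimation is classical, and linear estimators are known to suffice [7]–[9]. The best estimator, however, depends on the bounds, whereas the $\mathcal H_\infty$ gain is a supremum over all of them. For differentiators, optimality and its dependence on the noise bound are studied in [10]. We know of no corresponding result for the criterion of [1].

In this paper, we treat discrete-time systems with additive noise and time-varying bounds, and prove the following.

- For linear systems, the observer of [1] with an unrestricted constant gain cannot be improved by any recursion on boxes, even one that is nonlinear and scheduled on the widths (Theorem 1). With unrestricted memory, a linear time-invariant midpoint loses nothing (Theorem 2).
- For Lipschitz systems, ignoring the widths costs at most a factor $O(\sqrt n\,\ell^{3/2})$ (Theorem 3).
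- For $n\ge3$, it can cost a factor $\Omega(\sqrt{n\ell})$ (Theorem 4). This lower bound applies to every gain certified by the comparison system of [1].

Several ideas are borrowed. Theorem 2 is a dynamic counterpart of Pisier's extension theorem for regular operators [11], and concavity in squared variables is familiar from positive systems [12]. The upper bound uses discounted least squares [13] and chaining of mutual information [14]. The example combines Littlestone's mistake trees [15] with the codes of Kautz and Singleton [16].

## II. Preliminaries

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm. Inequalities and $|\cdot|$ are entrywise, and $M_i$ is the $i$th row of $M$. The *width* of a bounded set is the vector of side lengths of its interval hull. We write $a_{<t}=(a_0,\dots,a_{t-1})$. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

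We use three standard facts.

**Proposition 1 (Minimax [17]).** Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is continuous and concave in $x$ and convex in $y$, then $\max_x\inf_yF=\inf_y\max_xF$.

**Proposition 2 (Nonnegative Convolutions).** If the matrices $M_k\ge0$ are summable, then convolution with $(M_k)$ has $\ell_2$ gain $\|\sum_kM_k\|$.

Indeed, the frequency response is dominated entrywise by its value at frequency zero.

**Proposition 3 (Information Bounds [18]).** Let all random variables take finitely many values.

1. If $Z$ is a vector-valued function of $(U,W)$ with $\|Z\|\le b$ and $\mathbb E[Z\mid W]=0$, then $\mathbb E\|\mathbb E[Z\mid W,Y]\|^2\le2b^2I(U;Y\mid W)$.
2. $\sum_tI(S;d_t\mid d_{<t})\le H(S)$.

Here $I$ is mutual information and $H$ is entropy. The first statement follows from Pinsker's inequality, and the second from the chain rule.

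## III. Problem Formulation

***System Assumptions.*** We consider
$$x_{t+1}=f(x_t)+w_t,\qquad y_t=h(x_t)+v_t,\qquad x_0=0\in\mathbb R^n. \tag{1}$$
An uncertain initial state can be modeled by $w_0$.

**Assumption 1.** The map $x\mapsto(f(x),h(x))$ is known and $\Lambda$-Lipschitz on $\mathbb R^n$, with $\Lambda\ge1$.

**Assumption 2.** The noise $z_t=(w_t,v_t)$ lies in a box $\mathcal W_t\times\mathcal V_t$ that is revealed together with $y_t$. The box has midpoint $z_t^\circ=(w_t^\circ,v_t^\circ)$ and width $\Delta_t=(\Delta w_t,\Delta v_t)$.

We call $d_t=(y_t,z^\circ_t)$ the *data*.

**Definition 1 (Framer and Gain).** A *framer* computes from $(d_{<t},\Delta_{<t})$ a box that contains $x_t$ for every admissible noise. Let $\varepsilon_t$ be the width of this box. The *gain* of the framer is the least $\gamma$ such that
$$\sum_{t\le N}\|\varepsilon_t\|^2\le\gamma^2\sum_{t<N}\|\Delta_t\|^2$$
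for all $N$, all noise boxes and all admissible noises. The infimum over all framers is $\gamma_*$.

This is the criterion of [1], with widths allowed to vary in time so that their $\ell_2$ norm can be finite. The hull of all consistent states attains $\gamma_*$. Since $\varepsilon_1\ge\Delta w_0$, we have $\gamma_*\ge1$.

**Definition 2 (Width-Blind and Box-Recursive Framers).** A framer is *width-blind* if the midpoint of its box at time $t$ depends only on $d_{<t}$. It is *box-recursive* if its box at time $t+1$ contains $f(x)+\mathcal W_t$ for every $x$ in its box at time $t$ with $y_t-h(x)\in\mathcal V_t$. The infimal gains in these classes are $\gamma_{\rm blind}$ and $\gamma_{\rm box}$.

To relate these notions to [1], write $f(x)=Ax+\phi(x)$ and $h(x)=Cx+\psi(x)$, where the Jacobians of $\phi$ and $\psi$ are bounded in absolute value by $F^\phi$ and $F^\psi$. For a gain $L$, set $\hat x_0=\varepsilon_0=0$ and
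$$\begin{aligned}\hat x_{t+1}&=f(\hat x_t)+w_t^\circ+L(y_t-h(\hat x_t)-v_t^\circ),\\ \varepsilon_{t+1}&=(|A-LC|+F^\phi+|L|F^\psi)\varepsilon_t+\Delta w_t+|L|\Delta v_t.\end{aligned}\tag{2}$$
By induction, $|x_t-\hat x_t|\le\varepsilon_t/2$, so (2) is a width-blind framer. The comparison system of [1] dominates the second line entrywise. Hence *every gain that it certifies is at least $\gamma_{\rm blind}$*, although the midpoint of the nonlinear observer in [1] may itself depend on the widths.

**Problem 1.** Under Assumptions 1 and 2, determine how large $\gamma_{\rm blind}/\gamma_*$ can be.

## IV. Performance of Width-Blind Observers

### A. Linear Systems

Let $f(x)=Ax$, $h(x)=Cx$ and $F^\phi=F^\psi=0$. Then (2) is the observer of [1] in midpoint–width form. It is box-recursive, because $Ax+w=(A-LC)x+Ly-Lv+w$. Its gain is
$$\gamma(L)=\big\|(I-|A-LC|)^{-1}\,[\,I\ \ |L|\,]\big\|$$
if $|A-LC|$ is Schur, and infinite otherwise. We do not impose the sign constraints that [1] places on $L$.

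**Theorem 1 (Constant Gains Are Optimal Among Box Recursions).** For every linear system (1), $\gamma_{\rm box}=\inf_L\gamma(L)$.

*Proof.* It suffices to find, for each finite $\gamma>\gamma_{\rm box}$, a gain with $\gamma(L)\le\gamma$. For $(\varepsilon,\Delta)\ge0$ and a row vector $K$, put
$$\Phi_i(K)=|A_i-KC|\varepsilon+(\Delta w)_i+|K|\Delta v.$$
We claim that no nonzero $(\varepsilon,\Delta)\ge0$ satisfies both $\|\varepsilon\|\ge\gamma\|\Delta\|$ and $\varepsilon_i\le\Phi_i(K)$ for all $i$ and $K$.

Suppose one does, so that $\varepsilon\ne0$. Take zero data, $\Delta_0=(\varepsilon,0)$, and $\Delta_t=\Delta$ for $t\ge1$. By linear programming duality,
$$\max\{A_ix:|x|\le\varepsilon,\ |Cx|\le\Delta v\}+(\Delta w)_i=\min_K\Phi_i(K)\ge\varepsilon_i .$$
By induction, the box of any box-recursive framer contains $[-\varepsilon/2,\varepsilon/2]$ at all times $t\ge1$. Letting $N\to\infty$ shows that its gain is at least $\gamma$, a contradiction.

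Now parametrize the nonnegative unit vectors $(\varepsilon,\Delta)$ by the squares of their entries, which range over a simplex. Since $\sqrt{pq}$ is concave, the functions
$$c_0=\|\varepsilon\|^2-\gamma^2\|\Delta\|^2,\qquad c_{i,K}=\varepsilon_i(\Phi_i(K)-\varepsilon_i)$$
are continuous and concave there. By the claim, one of them is negative at each point. By compactness finitely many suffice, and by Proposition 1 some convex combination is negative everywhere.

After adding small multiples of $c_0$ and of each $c_{i,0}$, we may assume that $c_0$ and every row $i$ have positive weight. Let $L_i$ be the weighted mean of the vectors $K$ used in row $i$. Convexity of $\Phi_i$ gives numbers $p_i>0$ with
$$\|\varepsilon\|^2-\gamma^2\|\Delta\|^2+\sum_ip_i\varepsilon_i(\Phi_i(L_i)-\varepsilon_i)<0$$
for all nonzero $(\varepsilon,\Delta)\ge0$. Taking $\Delta=0$ and a Perron vector $\varepsilon$ shows that $|A-LC|$ is Schur. Taking for $\varepsilon$ the steady state of (2) under $\Delta$ gives $\gamma(L)\le\gamma$. ∎

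**Theorem 2 (No Loss for Linear Systems).** For every linear system (1), $\gamma_{\rm blind}=\gamma_*$. If this value is finite, it is approached by framers whose midpoint is a finite-dimensional linear time-invariant filter.

*Proof.* If $(A,C)$ is not detectable, an uncertainty in $w_0$ along an undetectable mode never decays, and both gains are infinite. Otherwise choose $L$ with $A-LC$ Schur, and let $\hat x$ be as in (2). Write $\tilde z=z-z^\circ$. The error $e=x-\hat x$ and the known innovation $\nu=y-v^\circ-C\hat x$ satisfy
$$e_{t+1}=Ae_t+\tilde w_t-L\nu_t,\qquad\nu_t=Ce_t+\tilde v_t.\tag{3}$$
For a finitely supported matrix sequence $Q$, the estimate $\hat x_t+\sum_{k\ge1}Q_k\nu_{t-k}$ has error $\sum_{k\ge1}G^Q_k\tilde z_{t-k}$, where $G^Q$ is summable and affine in $Q$. With widths $\sum_k|G_k^Q|\Delta_{t-k}$, it is a width-blind framer. By Proposition 2, its gain is $\|M^Q\|$, where $M^Q=\sum_k|G^Q_k|$.

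The norm $\|M^Q\|$ is the maximum of $\sum_{ij}M^Q_{ij}\sqrt{p_iq_j}$ over probability vectors $p,q$. This expression is concave in $(p,q)$ and convex in $Q$. Proposition 1 gives unit vectors $a,\Delta\ge0$ with
$$\inf_Q\|M^Q\|=\inf_Qa^\top M^Q\Delta=a^\top m\le\|m\|,\qquad m_i=\inf_Q(M^Q\Delta)_i .$$
The second equality holds because row $i$ of $M^Q$ depends only on row $i$ of $Q$.

The number $m_i$ is the $\ell_1$ distance from $(G^0_{k,ij}\Delta_j)_{k,j}$ to the subspace obtained by varying $Q$. By the Hahn–Banach theorem, there is a sequence $(\tilde z_t)_{t<0}$ with $|\tilde z_t|\le\Delta$ for which the bounded solution of (3) on $t\le0$ has $(e_0)_i=m_i$ and $\nu_t=0$ for all $t<0$. This solution is a trajectory of the plant with zero output.

Let $b$ bound all entries of these $n$ solutions. Take zero data, $\Delta_0=(b\mathbf 1,0)$, and $\Delta_t=\Delta$ for $t\ge1$. For every $N\ge1$ and each of the solutions, both sequences $x_t=\pm e_{t-N}/2$, $1\le t\le N$, are admissible. Thus every framer has $\varepsilon_N\ge m$ for all $N\ge1$. It follows that $\gamma_*\ge\|m\|\ge\inf_Q\|M^Q\|\ge\gamma_{\rm blind}$. ∎

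### B. Nonlinear Systems

Suppose that $\gamma_*<\infty$, and fix $\gamma>\gamma_*$. We will obtain a point estimate from the data alone and then surround it with a box. Given the data, any state sequence $x$ has *residuals*
$$\rho_t(x)=\big(x_{t+1}-f(x_t),\ y_t-h(x_t)\big)-z_t^\circ .$$

**Lemma 1 (Two Explanations).** For any two state sequences, the same data, and $s\le u$,
$$\sum_{t=s}^u\|x_t-x_t'\|^2\le\gamma^2\Big(\|x_s-x'_s\|^2+\sum_{t=s}^{u-1}\|\rho_t(x)-\rho_t(x')\|^2\Big).$$

*Proof.* Let $w_0$ move the plant to $x_s$ or to $x'_s$, and let it then follow the corresponding sequence while producing the given outputs. Choose the smallest noise boxes that contain both noise sequences. Every framer must contain both trajectories, so Definition 1 applies. ∎

**Lemma 2 (A Coarse Filter).** There are estimates $a_t$, depending only on $d_{<t}$, such that every sequence with $x_0=0$ satisfies
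$$\sum_{t\le N}\|a_t-x_t\|^2\le4\gamma^4\sum_{t<N}\|\rho_t(x)\|^2.$$

*Proof.* Put $\lambda=1-\gamma^{-2}$. Fix $t$ and two sequences starting at $0$. Let
$$S_j=\sum_{s=j}^t\|x_s-x_s'\|^2,\qquad E_j=\sum_{s=j}^{t-1}\|\rho_s(x)-\rho_s(x')\|^2.$$
Lemma 1 gives $S_0\le\gamma^2E_0$ and $S_j\le\gamma^2(S_j-S_{j+1}+E_j)$, that is, $S_{j+1}\le\lambda S_j+E_j$. Iterating,
$$\|x_t-x'_t\|^2=S_t\le\gamma^2\sum_{s<t}\lambda^{t-1-s}\|\rho_s(x)-\rho_s(x')\|^2 .$$
Let $a_t=x_t'$, where $x'$ minimizes $\sum_{s<t}\lambda^{t-1-s}\|\rho_s(x')\|^2$. The right side is then at most $4\gamma^2\sum_{s<t}\lambda^{t-1-s}\|\rho_s(x)\|^2$. Sum over $t$. ∎

The next lemma is the main step. Fix a state $a$ and a horizon $\tau\ge2$. A *run* of length $u\le\tau$ consists of data $d_{<u}$ and states $x_0=a,x_1,\dots,x_u$. Its *norm* is $(\sum_{t<u}\|\rho_t(x)\|^2)^{1/2}$. A *predictor* assigns a point $\hat x_t$ to each $d_{<t}$. Its *error* on the run is $(\sum_{t=1}^u\|\hat x_t-x_t\|^2)^{1/2}$.

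**Lemma 3 (Known Noise Energy).** For each $R\ge0$, some predictor has error at most $\Gamma R$ on all runs of norm at most $R$, where $\Gamma=O\big(\gamma\sqrt n\log^{3/2}(\gamma\Lambda\tau)\big)$.

*Proof.* If $R=0$, the data determine the states. Let $R>0$. Short runs can be extended with zero residuals, so we consider only runs of length $\tau$.

*Step 1: Reduction to a random run.* By Lemma 1, the possible values of $x_t$ given $d_{<t}$ form a bounded set. Restrict $\hat x_t$ to its closed convex hull, or to $0$ if it is empty. The predictors then form a compact convex set in the product topology. By Proposition 1, it suffices to bound
$$\mathcal R=\sum_{t=1}^\tau\mathbb E\big\|x_t-\mathbb E[x_t\mid d_{<t}]\big\|^2$$
for every finitely supported distribution on runs of norm at most $R$.

*Step 2: Rounding.* Put $\eta=R/((1+\Lambda)\sqrt\tau)$. Round $x_1,\dots,x_\tau$ to the lattice $(2\eta/\sqrt n)\mathbb Z^n$ and keep the data. Each state moves by at most $\eta$. Hence $\sqrt{\mathcal R}$ changes by at most $R$, and the rounded runs have norm at most $2R$.

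Given $d_{<t}$, the values of $x_t$ now lie in a set of diameter at most $4\gamma R$. A ball of radius $r$ has volume at most $(r\sqrt{2\pi e/n})^n$, so there are at most $P=(20\gamma\Lambda\sqrt\tau)^n$ such values. Number them, separately for each $d_{<t}$.

*Step 3: A Markov chain with an energy clock.* Define
$$c_0=0,\qquad c_{t+1}=c_t+1+\lfloor\tau\|\rho_t\|^2/R^2\rfloor,\qquad\xi_t=(x_t,c_t).$$
Then $c_\tau\le5\tau$. Replace the distribution by the one that draws $(\xi_{t+1},d_t)$, at each step, from its original conditional law given $(\xi_t,d_{<t})$. This makes $(\xi_t,d_{<t})$ a Markov chain and preserves its law at each time, hence also $\mathcal R$. Every transition occurs in some rounded run. Therefore every new path still satisfies $c_\tau\le5\tau$ and
$$\sum_{t=s}^{u-1}\|\rho_t\|^2\le(c_u-c_s)R^2/\tau.\tag{4}$$

*Step 4: Prediction errors as revisions.* Let $X_u=(x_1,\dots,x_u)$ and
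$$V_u=\mathbb E\|X_u-\mathbb E[X_u\mid d_{<u}]\|^2,\qquad r_u=\mathbb E[X_u\mid d_{\le u}]-\mathbb E[X_u\mid d_{<u}].$$
By orthogonality, $V_{u+1}=V_u-\mathbb E\|r_u\|^2+\mathbb E\|x_{u+1}-\mathbb E[x_{u+1}\mid d_{\le u}]\|^2$. Lemma 1 and (4) give $V_\tau\le20\gamma^2R^2$. Hence
$$\mathcal R\le20\gamma^2R^2+\sum_{u<\tau}\mathbb E\|r_u\|^2.\tag{5}$$

*Step 5: Chaining along the clock.* Let $K$ be the least integer with $2^K>5\tau$. For $0\le k\le K$, define
$$s_k(u)=\min\{s:\lfloor c_s/2^k\rfloor=\lfloor c_u/2^k\rfloor\},\qquad U_{k,u}=(\xi_0,\dots,\xi_{s_k(u)}).$$
Then $U_{k,u}$ determines $U_{k+1,u}$, and $U_{K,u}$ is constant. Also $U_{0,u}$ determines $X_u$, because the clock is strictly increasing. Consequently
$$r_u=\sum_{k<K}\mathbb E[Z_{k,u}\mid d_{\le u}],\qquad Z_{k,u}=\mathbb E[X_u\mid U_{k,u},d_{<u}]-\mathbb E[X_u\mid U_{k+1,u},d_{<u}].$$
By Lemma 1 and (4), two paths with the same $(U_{k+1,u},d_{<u})$ have values of $X_u$ within $2\gamma R\sqrt{2^{k+1}/\tau}$ of each other. This also bounds $\|Z_{k,u}\|$. Proposition 3 yields
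$$\mathbb E\big\|\mathbb E[Z_{k,u}\mid d_{\le u}]\big\|^2\le\frac{2^{k+4}\gamma^2R^2}{\tau}\,I(U_{k,u};d_u\mid d_{<u}).\tag{6}$$

*Step 6: Information passes through the state.* Given $(\xi_s,d_{<s})$, the event $s_k(u)=s$ is the intersection of a condition on $c_{s-1}$ and a condition on $c_u$. By the Markov property, $\xi_{<s}$ and $d_u$ are therefore independent given $s_k(u)=s$, $\xi_s$ and $d_{<u}$. So in (6) we may replace $U_{k,u}$ by the pair $(s_k(u),\xi_{s_k(u)})$.

Let $\Sigma_k$ record, at every time $s\le\tau$ at which $\lfloor c_s/2^k\rfloor$ increases, the time $s$, the value $c_s$, and the number of $x_s$ from Step 2. The pair above is a function of $(\Sigma_k,d_{<u})$. Each of the at most $5\tau/2^k$ positive levels is either never visited or recorded once. Thus, by Proposition 3,
$$\sum_uI(U_{k,u};d_u\mid d_{<u})\le\sum_uI(\Sigma_k;d_u\mid d_{<u})\le H(\Sigma_k)\le\frac{5\tau}{2^k}\log(1+5\tau^2P).$$
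Combining this with (5), (6) and the Cauchy–Schwarz inequality over $k$ gives
$$\mathcal R\le\gamma^2R^2\big(20+80K^2\log(1+5\tau^2P)\big).$$
This proves the lemma. ∎

**Lemma 4 (Unknown Noise Energy).** A single predictor has error at most $\Gamma'=4\Gamma+9\gamma$ times the norm of the run, on every run.

*Proof.* At time $t$, find the least norm of a run of length $t$ with the observed data. Round it up to an integer power of two, leaving zero unchanged, and use the predictor of Lemma 3 for that value. These values are nondecreasing in $t$.

Consider a run $x$ of norm $r$, on which the values used are $R_1<\dots<R_J$. Then $\sum_jR_j\le4r$. Let $u_j$ be the last time at which $R_j$ is used. Let $x^j$ be a run of length $u_j$ and norm at most $R_j$ with the observed data. Put $u_0=0$, $x^{J+1}=x$ and $R_{J+1}=r$. On $(u_{j-1},u_j]$,
$$\hat x-x=(\hat x-x^j)+\sum_{i=j}^J(x^i-x^{i+1}).$$
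The difference $x^i-x^{i+1}$ thus appears exactly on $[1,u_i]$, where Lemma 1 bounds its norm by $\gamma(R_i+R_{i+1})$. The error is at most $\sum_{j\le J}(\Gamma R_j+\gamma R_j+\gamma R_{j+1})\le\Gamma'r$. ∎

Restarting this predictor from the coarse filter removes the finite horizon.

**Theorem 3 (Loss for Lipschitz Systems).** Suppose that (1) satisfies Assumptions 1 and 2 and that $\gamma_*<\infty$. With $\ell=\log(2\gamma_*\Lambda)$,
$$\gamma_{\rm blind}=O\big(\gamma_*\sqrt n\,\ell^{3/2}\big)\qquad\text{and}\qquad\gamma_{\rm blind}\le4\gamma_*^2 .$$

*Proof.* Suppose that estimates $\hat x_t$, computed from $d_{<t}$, always satisfy
$$\sum_{t\le N}\|\hat x_t-x_t\|^2\le g^2\sum_{t<N}\|\rho_t(x)\|^2.\tag{7}$$
Take the smallest box centered at $\hat x_t$ that contains all consistent states. Its width is at most $2|\hat x_t-x_t|$ plus twice the width of the consistent set. The true residuals satisfy $|\rho_t|\le\Delta_t/2$, so $\gamma_{\rm blind}\le g+2\gamma_*$. Lemma 2, with $\gamma\downarrow\gamma_*$, gives the second bound.

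For the first, take $\gamma=2\gamma_*$ and $\tau=\lceil4\Lambda^2\gamma^4\rceil$. For each residue $j$ modulo $\tau$, restart the predictor of Lemma 4 from the state $a_s$ of Lemma 2, at $s=0$ and at all $s\equiv j$. Replacing $x_s$ by $a_s$ at the start of a run changes its first residual by at most $\Lambda\|a_s-x_s\|$. Hence the squared error of this filter up to time $N$ is at most
$$2\Gamma'^2\Big(\sum_{t<N}\|\rho_t\|^2+\Lambda^2\sum_{s<N,\ s\equiv j}\|a_s-x_s\|^2\Big).$$
Average the $\tau$ filters. By convexity and Lemma 2, the average satisfies (7) with $g=2\Gamma'=O(\gamma_*\sqrt n\,\ell^{3/2})$. ∎

## V. A Nonlinear Example

In the following system, the noise spells out a codeword, which the state stores without revealing it to the sensors. The system then displays the encoded bits one at a time. A width-blind estimator can be wrong about every bit. An estimator that knows the widths is uncertain about many bits only if the noise boxes admit many codewords, and such boxes have large total width.

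### A. Construction

Fix integers $n\ge3$ and $T\ge2$, and a prime $p\in[2T^2,4T^2]$. Put $D=p^2+T$.

*Codewords.* For $b\in\{0,1\}^T$, let $W_b$ be the binary word consisting of $p$ blocks of length $p$, followed by $T$ zeros. Block $a\in\mathbb F_p$ contains a single one, at position $\sum_jb_ja^{j-1}\in\mathbb F_p$. Two distinct words agree in at most $T-1$ blocks.

Let $\mathcal T$ be the tree of all prefixes of these words, with root $\emptyset$. Write $\sigma^-$ for the parent of $\sigma$. All branching occurs at depths less than $Tp$. Set $o(\sigma)=b_{j+1}$ if $\sigma$ is the prefix of $W_b$ of length $p^2+j$ with $0\le j<T$, and $o(\sigma)=0$ otherwise.

*Addresses.* Let $B=\lceil(2|\mathcal T|^3)^{1/(n-2)}\rceil$. Choose an injection $\alpha:\mathcal T\to\{1,\dots,B\}^{n-2}$ such that
$$\alpha(\sigma)-\alpha(\pi)=\alpha(\sigma')-\alpha(\pi')\ne0\ \Longrightarrow\ \sigma=\sigma'.\tag{8}$$
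A greedy choice works, because $j$ chosen points exclude at most $j^3+j^2$ candidates for the next one.

*Dynamics.* Put $\beta=4DB\sqrt{nD}$ and $M=\beta\sqrt p$. In $\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, define
$$r_\sigma=(4D\alpha(\sigma),\,0,\,Mo(\sigma)),\qquad q_\sigma=r_{\sigma^-}+(0,\ \text{last letter of }\sigma,\ 0)\quad(\sigma\ne\emptyset).$$
The points $q_\sigma$ are at least $1$ apart, and at least $4D$ apart if their parents differ. The *cell* of $\sigma$ is the closed ball of radius $1/4$ around $q_\sigma$. All cells and all $r_\sigma$ lie within distance $3M$ of the origin.

Let $\varphi:\mathbb R^n\to[0,1]$ be smooth and $5$-Lipschitz, equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/2$. With $\kappa=360\sqrt nM^2$ and sums over $\sigma\ne\emptyset$, set
$$\begin{aligned}f(x)&=r_\emptyset+\sum_\sigma\varphi(x-q_\sigma)(r_\sigma-r_\emptyset),\\ \chi(x)&=1-\sum_\sigma\varphi(2(x-q_\sigma)),\\ h(x)&=\kappa\,\big(\chi(x),\ \chi(x)x,\ x^{(n)}\big),\end{aligned}\tag{9}$$
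where $x^{(n)}$ is the last coordinate. Thus $f=r_\sigma$ on the cell of $\sigma$, $\chi(q_\sigma)=0$, and $\chi=1$ outside the cells. The map $f$ is $30M$-Lipschitz, and Assumption 1 holds with $\Lambda=O(\sqrt nM^3)$.

### B. The Two Gains

**Lemma 5.** System (9) has $\gamma_{\rm blind}\ge\beta\sqrt T/2$.

*Proof.* Let $v=0$, and let $w$ spell $W_b$ in coordinate $n-1$ and vanish elsewhere. Use the boxes $[-|z_t|,|z_t|]$, so that $z_t^\circ=0$ and $\sum_t\|\Delta_t\|^2=4p$.

For $1\le t\le D$, the state is $q_\sigma$, where $\sigma$ is the prefix of length $t$, and $y_t=\kappa(0,0,x_t^{(n)})$. At time $p^2+j$, the last coordinate is $Mb_j$, while the earlier data depend only on $b_1,\dots,b_{j-1}$. Given a width-blind framer, choose the bits successively so that its midpoint misses this coordinate by at least $M/2$. Its width then has norm at least $M$ at $T$ times. Its squared gain is at least $TM^2/(4p)=T\beta^2/4$. ∎

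**Lemma 6.** System (9) has $\gamma_*\le6\beta$.

*Proof.* Fix a horizon $N$, arbitrary noise boxes, and an admissible noise. For $t<N$, let $\mathcal Y_t$ be the set of states at time $t$ that are consistent with $y_0,\dots,y_t$. Let $\omega_t$ be the width of $f(\mathcal Y_t)$. The hull of the consistent states has width $\varepsilon_{t+1}=\omega_t+\Delta w_t$.

Call $t$ *ambiguous* if $\mathcal Y_t$ lies in the union of the cells and meets at least two of them. In that case let $\mathcal U_t$ be the set of nodes whose cells it meets. Time $0$ is not ambiguous.

*Times that are not ambiguous.* If $\mathcal Y_t$ lies in one cell, then $\omega_t=0$. Otherwise it contains a point $x$ with $\chi(x)=1$. Any $x'\in\mathcal Y_t$ satisfies $|h(x)-h(x')|\le\Delta v_t$, and therefore
$$\|x-x'\|\le\|x-\chi(x')x'\|+|1-\chi(x')|\,\|x'\|\le(1+3M)\|\Delta v_t\|/\kappa .$$
So $f(\mathcal Y_t)$ has diameter at most $\|\Delta v_t\|/\sqrt n$. In both cases,
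$$\|\omega_t\|\le\|\Delta v_t\|.\tag{10}$$

*Episodes.* Partition the ambiguous times into maximal intervals $[t_1,t_2]$ in which every node of $\mathcal U_{t+1}$ has its parent in $\mathcal U_t$. Each such *episode* has at most $D$ steps. Let $J$ be the number of its times at which $o$ is not constant on $\mathcal U_t$. Then
$$\sum_{t=t_1}^{t_2}\|\omega_t\|^2\le Dn(4DB)^2+JM^2=\beta^2(1+pJ).$$
Put $E=\sum_{t=t_1-1}^{t_2}\|\Delta_t\|^2$. We show that
$$1+pJ\le12E.\tag{11}$$
If some $\|\Delta_t\|$ in this sum is at least $D$, then $E\ge D^2\ge1+pJ$. Suppose from now on that all are less than $D$.

*The episode starts with two siblings.* If $t_1-1$ is not ambiguous, then (10) gives $\|\varepsilon_{t_1}\|<2D$. Hence all nodes of $\mathcal U_{t_1}$ have the same parent.

If $t_1-1$ is ambiguous, each $\sigma\in\mathcal U_{t_1}$ is reached from some $r_\pi$ with $\pi\in\mathcal U_{t_1-1}$. The address part of the noise used is within $1/4$ of $4D(\alpha(\sigma^-)-\alpha(\pi))$. Two admissible noises differ by less than $D$, so the integer vector $\alpha(\sigma^-)-\alpha(\pi)$ is the same for all these pairs. It is nonzero, by maximality of the episode. By (8), the nodes again have the same parent.

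Thus $\mathcal U_{t_1}$ consists of two siblings of depth at most $Tp$, and at each later time of the episode all nodes have equal depth.

*Different letters cost width.* Coordinate $n-1$ of $f$ vanishes. So whenever $\mathcal U_t$ contains nodes with different last letters, $\|\Delta_{t-1}\|\ge1/2$. In particular, $E\ge1/4$, which proves (11) if $J=0$.

If $J>0$, the episode reaches depth $p^2$ with some number $k\ge2$ of nodes. From then on no node branches. Since $\kappa(M-1/2)>D$, the last output forces the parents of the nodes in $\mathcal U_{t+1}$ to share one value of $o$. Hence each time counted by $J$ either ends the episode or is followed by a decrease in $|\mathcal U_t|$. Only $T$ depths can contribute, so $J\le k'=\min(k,T)$.

Choose $k'\ge2$ of the nodes at depth $p^2$. After the first $T$ blocks, each of their words has at least $p-T-(T-1)^2\ge p/2$ ones that it shares with no other chosen word. At each of these positions, their ancestors lie in the current $\mathcal U_t$ and have different last letters. Therefore $E\ge k'p/8\ge pJ/8$. Together with $E\ge1/4$, this proves (11).

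Each $\Delta_t$ is counted for at most two episodes. By (10) and (11),
$$\sum_{t<N}\|\omega_t\|^2\le(1+24\beta^2)\sum_{t<N}\|\Delta_t\|^2 .$$
Hence $\gamma_*\le5\beta+1\le6\beta$. ∎

**Theorem 4 (Necessary Loss).** For every $n\ge3$ and every integer $T\ge n\log n$, there is a smooth Lipschitz system (1) with $n$ states and $n+2$ outputs such that $\gamma_*<\infty$, $\ell=O(T/n)$, and
$$\frac{\gamma_{\rm blind}}{\gamma_*}\ \ge\ \frac{\sqrt T}{12}\ =\ \Omega\big(\sqrt{n\ell}\,\big).$$

*Proof.* Lemmas 5 and 6 give the inequality. Since $D\le17T^4$ and $|\mathcal T|\le2^TD+1$, we have $\log B=O(T/n)$. Both $\gamma_*$ and $\Lambda$ are bounded by fixed polynomials in $n$, $D$ and $B$. Hence $\ell=O(T/n+\log(nT))=O(T/n)$. ∎

For $T=\lceil n\log n\rceil$, the optimal gain and the Lipschitz constant are polynomial in $n$. The loss is then $\Omega(\sqrt{n\log n})$, while Theorem 3 bounds it by $O(\sqrt n\log^{3/2}n)$. For $n=3$ and $T\to\infty$, the loss is unbounded, so Theorem 3 cannot be replaced by a bound on the ratio that depends on $n$ alone.

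## VI. Conclusion and Future Work

We compared width-independent designs with the optimal interval estimator, for discrete-time systems with additive noise and time-varying bounds. For linear systems nothing is lost, and improving on the best constant gain in the observer of [1] requires leaving the class of box recursions in the given coordinates. For Lipschitz systems with $n\ge3$, the worst-case loss of width-blind estimation is $\sqrt n$ up to logarithms in the optimal gain and the Lipschitz constant.

A factor $\ell$ remains between Theorems 3 and 4, and the first bound of Theorem 3 does not come with an efficient filter. Closing this gap, finding such a filter, and treating continuous time and non-additive noise are left open.
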